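# A Matrix Product Time Algorithm for Angle and Volume Statistics of Every Fixed Order in High-dimensional Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The angle-based outlier factor is built from sums over the triangles spanned by a data set. Solid angles, simplex volumes and distances to flats lead to similar sums over larger simplices. Pham and Pagh (KDD '12) estimate the outlier factor at a cost polynomial in the inverse error. We compute all of these sums at a cost polynomial in the number of correct bits, with no exponential dependence on the dimension.

Fix $m\ge2$, $\eta>0$, and a kernel of $m+1$ points that is analytic, polynomially bounded and efficiently computable as a function of the nonzero face volumes. Given $n$ points with $L$-bit coordinates in dimension $d\le n$, where $L\ge\log_2(nd)$, our randomized algorithm sums the kernel over the last point for all $n^m$ choices of the others. The error is $2^{-L}$ and the time is $n^{\mu_m+\eta}L^{O(1)}$, where $\mu_m<m+0.38$ is the exponent of the $m$-wise matrix product. For $m\ge8$ we have $\mu_m=m$, so the time is near-linear in the number of outputs. For sums of distances to flats, we prove unconditionally that the exponent $\mu_m$ is optimal for every $m$.

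**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Geometrical problems and computations

**General Terms:** Algorithms, Theory

**Keywords:** angle-based outliers, solid angles, high-dimensional, random projection, matrix multiplication

## 1. INTRODUCTION

Many methods of data analysis judge a point by the shapes it forms with other points. Kriegel et al. [11] rank outliers by the spread of the angles that pairs of points subtend at them. Sums of angles also appear in two-sample tests [10]. Larger tuples detect further structure. Oja [15] measures centrality and scatter by volumes of simplices, and robust subspace fitting scores a flat through a few data points by its total distance to the others.

Evaluating a statistic of $k$-tuples by enumeration takes about $n^k$ time. In low dimension, multipole methods can save a factor of $n$ at high precision, but their cost is exponential in the dimension. In high dimension the usual remedy is to give up precision. For example, Pham and Pagh [18] replace the cubic computation of the variance of angles (VOA) by a near-linear time estimator with additive error $\varepsilon$. Its cost is polynomial in $1/\varepsilon$, and hence exponential in the number of correct bits.

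This paper shows that high precision and high dimension are compatible with a polynomial saving, for tuples of every fixed size $k=m+1\ge3$. For a broad class of analytic kernels $f$, we compute the entire table
$$\Phi(\sigma)=\sum_{x\in S}f(\sigma,x),\qquad \sigma\in S^m,$$
with the exponent that would be needed if $f$ were merely a product of pairwise terms. The following exponents of $n$ result for $d\le n$, up to an arbitrarily small additive constant.

| Points in the kernel | Enumeration | This paper |
|---|---|---|
| $3$ | $3$ | below $2.38$ |
| $4$ | $4$ | below $3.26$ |
| $5$ | $5$ | below $4.1$ |
| $k\ge9$ | $k$ | $k-1$ |

From nine points on, the full factor of $n$ is recovered. The variance of solid angles at *all* points then has the same exponent as its direct evaluation at *one* point. For sums of distances to flats, a converse reduction shows that our exponent cannot be improved at any order.

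The main new tool is a decomposition theorem for determinants. For integer vectors in fixed dimension, it covers all $k$-tuples by Cartesian products on which every minor varies by at most a constant factor. Fixing any $k-1$ entries leaves a number of relevant products that is only polynomial in the bit length. A random projection carries this decomposition over to high-dimensional data.

Section 2 discusses earlier work. Section 3 states the results and develops the algorithm, and Section 4 bounds its error. Section 5 treats the applications and the converse, and Section 6 concludes.

## 2. RELATED WORK

Fast methods for angle-based outlier detection restrict attention to near neighbors [11], use random hyperplanes and sketches [18], or change the score to $L_1$-depth [17]. Like [18], we first project at random and then exploit a product structure. Our projection only groups the tuples. The kernel is evaluated from the original distances, so the projection does not limit the precision.

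The fast multipole method [8] and the well-separated pair decomposition [4] group pairs into products on which a kernel is nearly a polynomial. We follow this plan for tuples. Kerber and Sharathkumar [9] extend pair decompositions to simplices in order to approximate enclosing radii. Volumes are more delicate, since they can vanish when all vertices are far apart. In dimension exactly $m$, arrangements give the classical $O(n^m)$ algorithm for finding degenerate $(m+1)$-tuples [6].

The multibody method of Lee et al. [13] and the exact $U$-statistic algorithms of Chen et al. [5] require kernels that factor into terms with fewer arguments. We make no such assumption. We know of no published high-precision algorithm that polynomially improves on enumeration for sums of solid angles or simplex volumes in unrestricted dimension.

Several ingredients are borrowed. Random projections that preserve volumes are due to Magen [14], and Zouzias [20] treats low target dimensions. Polynomial approximation of kernels is standard; see Alman et al. [1]. Eisenbrand and Grandoni [7] used rectangular matrix multiplication to save a factor of $n$ when searching over tuples. Since several fine-grained hypotheses have recently been refuted [3], we express optimality as an unconditional equivalence.

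## 3. ALGORITHM DESCRIPTION

### 3.1 Simplex statistics

Fix $m\ge2$ and put $k=m+1$. The input $S\subset\mathbf Z^d$ has $n$ points with coordinates of absolute value at most $2^L$, where $L\ge\log_2(nd)$. Running times account for the bit lengths of all numbers.

Let $t=(t_1,\dots,t_k)\in S^k$, with repetitions allowed, and adjoin the origin as $t_0=0$. For $T\subseteq\{0,\dots,k\}$ with $|T|\ge2$, let $V_T(t)$ be the Gram determinant of the differences between one vertex of $(t_i)_{i\in T}$ and the others. This nonnegative integer is the square of $(|T|-1)!$ times the volume of the face. It is a fixed polynomial in the squared distances. We set $V_T=1$ for singletons. The *zero pattern* of $t$ is $\{T:V_T(t)=0\}$.

**DEFINITION 1.** *A real function $F$ of positive variables is **tame** if, for some constants $\kappa,c>0$:*

1. *it extends holomorphically to the region where $|\arg z_i|<\kappa$ for all $i$;*
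2. *it satisfies $|F(z)|\le\big(2+\sum_i(|z_i|+|z_i|^{-1})\big)^c$ in that region;*
3. *at positive rational arguments of $b$ bits, it can be evaluated to error $2^{-b}$ in time $b^{O(1)}$.*

*A kernel $f$ is **admissible** if for every zero pattern $Z$ there is a tame $F_Z$ such that $f(t)=F_Z\big((V_T(t))_{T\notin Z}\big)$ for all tuples with that pattern.*

Admissible kernels may jump or blow up at degenerate simplices. Tame functions are closed under sums and products. After narrowing the sector, we may also substitute ratios of variables into them. Rational powers of polynomials with positive rational coefficients are tame, because in a narrow sector every term has argument of absolute value below $\pi/4$.

**DEFINITION 2.** *The **$m$-wise product** of $n\times n$ matrices $A_1,\dots,A_m$ is the table*
$$C[a_1,\dots,a_m]=\sum_{c=1}^n\prod_{i=1}^m A_i[a_i,c].$$
*Let $\mu_m$ be the infimum of all $\mu$ for which a bounded-error randomized algorithm computes it in time $n^\mu b^{O(1)}$ on $b$-bit integers, $b\ge\log_2n$.*

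The output size gives $\mu_m\ge m$. Fixing one index gives $\mu_{m+1}\le\mu_m+1$. Also $\mu_2\le\omega<2.372$, where $\omega$ is the matrix multiplication exponent [2]. A recent preprint [16] states $\omega\le9/4$, which we do not need.

Splitting the indices into two groups turns the table into the product of an $n^{\lceil m/2\rceil}\times n$ matrix and an $n\times n^{\lfloor m/2\rfloor}$ matrix, as in [7]. Le Gall [12] shows that the exponent of an $N\times N^a$ by $N^a\times N$ product is $2$ for $a\le0.3$, below $2.05$ for $a=1/2$, and below $3.26$ for $a=2$. These exponents are invariant under permuting the three dimensions. Hence $\mu_3<3.26$, $\mu_4<4.1$, and $\mu_m=m$ for $m\ge8$.

**THEOREM 3.** *Fix an admissible kernel $f$ and $\eta>0$. With probability $1-O(1/n)$, all the sums $\Phi(\sigma)=\sum_{x\in S}f(\sigma,x)$, $\sigma\in S^m$, can be computed to additive error $2^{-L}$ in time*
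$$O\big((n^{\mu_m}+d\,n^{\mu_2-1})\,n^\eta L^{C}\big).$$
*The constants depend only on $m$, $f$ and $\eta$. For $d\le n$, the time is $O(n^{\mu_m+\eta}L^C)$.*

When $a_1-p,\dots,a_m-p$ are linearly independent, their *solid angle* $\Omega$ is the $(m-1)$-dimensional measure of the set of unit vectors in the cone they generate. For dependent vectors we put $\Omega=0$, except that opposite vectors keep the angle $\pi$ when $m=2$. Let $VOA_m(p)$ be the variance of $\Omega$ over all choices of distinct $a_1,\dots,a_m\in S\setminus\{p\}$. Then $VOA_2$ is the outlier factor of [18].

**COROLLARY 4.** *The following can be computed with the time, error and success probability of Theorem 3:*

*(a) $VOA_m(p)$ for every $p\in S$;*

*(b) $\sum_{x\in S}\operatorname{dist}(x,\operatorname{aff}\sigma)^q$ and $\sum_{x\in S}\operatorname{dist}(x,\operatorname{span}\sigma)^q$ for every $\sigma\in S^m$, for any fixed rational $q>0$;*

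*(c) for every $p\in S$, the total volume of the $m$-simplices of $S$ with vertex $p$;*

*(d) the $k$-th intrinsic volume of the zonotope $\sum_{x\in S}[0,x]$, that is, the total volume of the parallelepipeds spanned by the $k$-subsets of $S$.*

**THEOREM 5.** *Suppose a bounded-error randomized algorithm computes $\sum_{x\in S}\operatorname{dist}(x,\operatorname{aff}\sigma)$ for all $\sigma\in S^m$, to error $2^{-L}$, in time $n^\tau L^{O(1)}$ whenever $d\le n$. Then $\tau\ge\mu_m$.*

The exponent of this geometric problem is therefore exactly $\mu_m$. We do not claim optimality for (a), (c) or (d), which have smaller outputs.

### 3.2 Technical Overview

If $f$ were a low-degree polynomial in the squared distances, each monomial could be summed by an $m$-wise product. Nearly degenerate simplices prevent such an approximation, and there may be order $n^k$ of them. We therefore use different polynomials on different parts of $S^k$.

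A *box* is a product $B=X_1\times\dots\times X_k$ with *sides* $X_i\subseteq S$. A *line in direction $j$* is obtained by fixing all entries of a tuple except the $j$-th. A nonempty box meets exactly
$$w(B)=\sum_{j=1}^k\prod_{i\ne j}|X_i|$$
lines. We will see that summing a monomial over $B$ costs about $w(B)\,n^{\mu_m-m}$. There are $kn^m$ lines, so it is enough that each line meets few boxes.

Call a function $\varphi$ *$K$-stable* on $B$ if $|\varphi(t)|\le K|\varphi(t')|$ for all $t,t'\in B$. Such a function vanishes everywhere on $B$ or nowhere. If every $V_T$ is stable on a box, then $f$ is nearly a polynomial there. Our task is to find boxes with both properties.

### 3.3 Preliminaries

#### 3.3.1 Random Projection

**LEMMA 6.** *Fix $\gamma\in(0,1]$ and let $D=k+\lceil2k(k+1)/\gamma\rceil$. We can sample a $D\times d$ matrix $\hat G$ with $O(L)$-bit integer entries such that, with probability $1-O(1/n)$,*
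$$\tfrac12n^{-\gamma}V_T(t)\le \theta_TV_T(\hat Gt)\le2n^\gamma V_T(t)$$
*for all $t$ and $T$. The factors $\theta_T>0$ do not depend on $t$.*

PROOF. Let $G$ have independent $\mathbf N(0,1)$ entries. For a nondegenerate face, rotation invariance and Gram–Schmidt orthogonalization show that $V_T(Gt)/V_T(t)$ is a product of $|T|-1\le k$ variables $\chi^2_\nu$, each with $D-k\le\nu\le D$. A standard normal variable lies in $[-u,u]$ with probability at most $u$, so
$$\Pr[\chi_\nu^2\le n^{-\gamma/k}]\le n^{-\gamma\nu/(2k)}\le n^{-k-1}.$$
Markov's inequality for a high moment gives $\Pr[\chi^2_\nu\ge n^{\gamma/k}]=O(n^{-k-1})$. There are $O(n^k)$ faces. With probability $1-O(1/n)$, all ratios thus lie in $[n^{-\gamma},n^\gamma]$, and all entries of $G$ have absolute value at most $2^L$. We abort if an entry is larger.

Let $\hat G$ be $2^\beta G$ rounded to integers, where $\beta$ is a large multiple of $L$. Each $V_T$ is a fixed polynomial in projected coordinates of size $2^{O(L)}$. Replacing $G$ by $2^{-\beta}\hat G$ therefore changes it by at most $1/(2n)$. Nondegenerate faces have $V_T(t)\ge1$, and degenerate faces stay degenerate under every linear map. The claim follows with $\theta_T=2^{-2\beta(|T|-1)}$. ∎

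#### 3.3.2 Polynomial Approximation

**LEMMA 7.** *Fix a tame function $F$ of $v$ variables. Let $\Lambda\ge2$, and let $R=\prod_i[\alpha_i,\Lambda\alpha_i]\subseteq[2^{-b},2^b]^v$ have rational endpoints of $O(b)$ bits. In time $(\Lambda b)^{O(1)}$ we can find a polynomial of degree $O(\Lambda b)$, with dyadic coefficients, that is within $2^{-b}$ of $F$ on $R$.*

PROOF. We use the following facts [19, Theorems 8.2 and 15.2]. If a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho>1$, then its degree-$q$ Chebyshev interpolant has error at most $4M\rho^{-q}/(\rho-1)$ on $[-1,1]$. The interpolation operator has norm at most $q+1$.

Assume $\kappa\le1/2$ and take $\rho=1+\kappa/(2\Lambda)$. The ellipse, rescaled to $[\alpha_i,\Lambda\alpha_i]$, lies within distance $\kappa\alpha_i/4$ of that interval. It is therefore inside the sector, and we may take $M=2^{O(b)}$. Interpolating one variable at a time gives error at most
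$$4v(q+1)^{v-1}M\rho^{-q}/(\rho-1).$$
Since $\log_2\Lambda\le2b$, this is below $2^{-b-1}$ for some $q=O(\Lambda b)$.

The monomial coefficients are linear combinations of the values at the nodes, with multipliers of size at most $2^{(\Lambda b)^{O(1)}}$. By Cauchy's estimate, $F$ is $2^{O(b)}$-Lipschitz on $R$. Computing the nodes, values and coefficients to $(\Lambda b)^{O(1)}$ bits thus adds error at most $2^{-b-1}$. ∎

### 3.4 Summation over Stable Boxes

Assign to each $x\in S$ a vector $v_x\in\mathbf Z^{D'}$ with $b$-bit entries, where $D'$ is fixed and $b\ge\log_2n$. Let $M(t)$ be the matrix with rows $v_{t_1},\dots,v_{t_k}$. We regard each minor of $M(t)$ as a function of $t$. The minor of order zero is $1$.

We will twice use the following *assembly step*. Suppose some boxes, possibly empty, are described by labels. A line *fits* a label if its $k-1$ fixed entries belong to the corresponding sides. Given all fitting pairs, sort them by label. A box is nonempty exactly when it has fitting lines in every direction, and its sides can then be read off those lines.

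#### 3.4.1 Stabilizing One Minor

A determinant is small when its rows lie near a common hyperplane. The key fact is that, once the cofactors are stable, all tuples of a box measure the distance between two hyperplanes in nearly the same way. One grid of hyperplanes then serves the whole box.

**LEMMA 8.** *Suppose all minors of order $e-1$ are $K$-stable on a nonempty box $B$, where $K\ge1$ is an integer constant. Let $\varphi$ be a minor of order $e$. In time $w(B)b^{O(1)}$ we can cover $B$ by nonempty sub-boxes such that:*

1. *$\varphi$ is $10K^2$-stable on each sub-box;*
2. *each tuple lies in $O(1)$ sub-boxes;*
3. *each line meets $O(b)$ sub-boxes.*

PROOF. Let $I$ be the row set of $\varphi$. Write the entries of $v_x$ in the columns of $\varphi$ as $(y_x,z_x)\in\mathbf Z^{e-1}\times\mathbf Z$. Let $\lambda_i(t)$, $i\in I$, be the cofactors of the last column. Then $\sum_i\lambda_i(t)y_{t_i}=0$. For every linear form $\ell$ on $\mathbf R^{e-1}$ we therefore have
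$$\varphi(t)=\sum_{i\in I}\lambda_i(t)\big(z_{t_i}-\ell(y_{t_i})\big).\tag{1}$$

Fix $t^*\in B$. Put $c_i=|\lambda_i(t^*)|$ and $I^+=\{i\in I:c_i>0\}$. Throughout $B$ we have $c_i/K\le|\lambda_i(t)|\le Kc_i$. If $I^+$ is empty, then $\varphi=0$ on $B$ and we return $B$. Otherwise fix an index $o\in I^+$.

For $j\in I^+$ and $t\in B$, the vectors $y_{t_i}$, $i\in I\setminus\{j\}$, form a basis, because $\lambda_j(t)\ne0$. Let $\ell_{t,j}$ be the linear form taking the values $z_{t_i}$ on this basis.

*Comparing hyperplanes.* Define the seminorm
$$\|\ell\|_t=\max_{i\in I^+}c_i|\ell(y_{t_i})|.$$
The relation $\sum_i\lambda_i(t)\ell(y_{t_i})=0$ bounds each term by the others. For every $j\in I^+$ it gives
$$\|\ell\|_t\le kK^2\max_{i\in I^+\setminus\{j\}}c_i|\ell(y_{t_i})|,\tag{2}$$
where an empty maximum is zero. The right side does not involve $t_j$. Changing one entry of $t$ within $B$ therefore changes the seminorm by a factor of at most $kK^2$. Since $B$ is a product, any two of its tuples are connected by $k$ such changes. Thus
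$$\|\ell\|_t\le A\|\ell\|_{t'}\quad\text{for all }t,t'\in B,\qquad A=(kK^2)^k.\tag{3}$$

*A grid of hyperplanes.* For $s>0$, let $\mathcal N_s$ consist of the forms $\ell$ satisfying
$$c_i\ell(y_{t_i^*})\in s\mathbf Z\quad(i\in I^+\setminus\{o\}),\qquad \ell(y_{t_i^*})=0\quad(i\in I\setminus I^+).$$
These conditions prescribe values on a basis. By rounding and then applying (2) and (3), every form is within $A^2s$ of a member of $\mathcal N_s$ in all the seminorms $\|\cdot\|_t$.

Conversely, consider a $\|\cdot\|_t$-ball of radius $Rs$. By (3), each integer $c_i\ell(y_{t^*_i})/s$ describing a grid member in this ball is confined to a known interval of length $2AR$. The ball thus contains at most $(2AR+1)^k$ grid members, and we can list them.

*The sub-boxes.* Put $a=A^2$ and $h=2kK^2a$. Let $s_0$ be the largest power of two with $5Khs_0<1$. Let $s$ run over the powers of two from $s_0$ up to a bound $2^{O(b)}$ exceeding $K\max|\varphi|$. There are $O(b)$ such scales. Write $r_i(x,\ell)=c_i|z_x-\ell(y_x)|$. For $\ell\in\mathcal N_s$, define $B(s,\ell)\subseteq B$ by
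$$r_i(t_i,\ell)\le as\quad(i\in I^+\setminus\{o\}),\qquad hs\le r_o(t_o,\ell)\le4hs,$$
omitting the lower bound when $s=s_0$. Each condition involves one entry of $t$, so this is a box.

*Stability.* For $s>s_0$, equation (1) gives
$$\frac{hs}{2K}=\frac{hs}{K}-kKas\le|\varphi(t)|\le K(4h+ka)s\le5Khs\tag{4}$$
on $B(s,\ell)$. For $s=s_0$, the upper bound still holds and is less than $1$. The integer $\varphi(t)$ is then zero. This proves property 1.

*Covering.* Let $t\in B$ and put $r=r_o(t_o,\ell_{t,o})$. By (1), $|\varphi(t)|/K\le r\le K|\varphi(t)|$. If $\varphi(t)=0$, take $s=s_0$. Otherwise take the power of two $s$ with $\frac32hs\le r<3hs$. Then $s_0<1/(3Kh)<s\le K|\varphi(t)|$, so $s$ is one of our scales.

Choose $\ell\in\mathcal N_s$ with $\|\ell-\ell_{t,o}\|_t\le as$. Then $r_i(t_i,\ell)\le as$ for $i\in I^+\setminus\{o\}$, and $|r_o(t_o,\ell)-r|\le as\le hs/2$. Hence $t\in B(s,\ell)$.

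*Lines.* Take a line in direction $j$ that meets $B$, and any tuple $t\in B$ on it. Put $j'=j$ if $j\in I^+$, and $j'=o$ otherwise. If the line fits the label $(s,\ell)$, then
$$c_i|(\ell-\ell_{t,j'})(y_{t_i})|=r_i(t_i,\ell)\le4hs\qquad(i\in I^+\setminus\{j'\}).$$
By (2), $\|\ell-\ell_{t,j'}\|_t\le4kK^2hs$. Only $O(1)$ members of $\mathcal N_s$ satisfy this, which proves property 3. By (4), a tuple with $\varphi(t)\ne0$ occurs at only $O(1)$ scales, and a tuple with $\varphi(t)=0$ occurs only at $s_0$. This proves property 2.

Finally, for each line and scale we list and test the $O(1)$ candidate labels, using linear algebra of constant size on $O(b)$-bit rationals. The assembly step yields the nonempty sub-boxes in the stated time. ∎

#### 3.4.2 Stabilizing All Minors

**THEOREM 9.** *Fix $k$ and $D'$. In deterministic time $n^{k-1}b^{O(1)}$ we can construct a list $\mathcal B$ of nonempty boxes, with signs $\epsilon_B\in\{\pm1\}$, such that:*

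1. *every minor of $M(t)$ is $O(1)$-stable on every box;*
2. *each $t\in S^k$ lies in $O(1)$ boxes, and $\sum_{B\ni t}\epsilon_B=1$;*
3. *each line meets $b^{O(1)}$ boxes, so $\sum_Bw(B)\le n^{k-1}b^{O(1)}$.*

PROOF. Start with the single box $S^k$. Process the minors in order of increasing size, applying Lemma 8 to every current box. Sub-boxes inherit stability, so the hypothesis of the lemma holds in each round with a constant $K$.

Each round multiplies the number of boxes containing a tuple by $O(1)$, and the number meeting a line by $O(b)$. There are constantly many rounds. We obtain a cover with property 1 in which each tuple lies in at most $C_0=O(1)$ boxes and each line meets at most $H=b^{O(1)}$ boxes. Each round costs $\sum_Bw(B)b^{O(1)}\le n^{k-1}b^{O(1)}$.

An intersection of boxes is a box. Output every nonempty intersection of $u\ge1$ members of the cover, with sign $(-1)^{u+1}$. Necessarily $u\le C_0$. By inclusion–exclusion the signs at each tuple add up to $1$, and fewer than $2^{C_0}$ intersections contain it.

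To construct the intersections, list for each line the members of the cover that meet it. The labels fitting that line are the nonempty subsets of this list of size at most $C_0$. There are at most $(H+1)^{C_0}$ of them. This proves property 3, and the assembly step finishes within the time bound. ∎

#### 3.4.3 Algorithm

We apply Theorem 9 to the vectors $v_x=(1,\hat Gx)$. Let $K$ be the resulting stability constant, and let $C_1$ bound the number of boxes containing a tuple. Put $\Lambda=\lceil4K^2n^{2\gamma}\rceil$. The constant $\gamma$ is chosen in Section 3.4.4.

**Algorithm 1** SimplexSums$(S,f,L)$

1. Compute all squared distances within $S\cup\{0\}$ exactly.
2. Sample $\hat G$ by Lemma 6, and construct $\mathcal B$ by Theorem 9.
3. Set $\hat\Phi(\sigma)\leftarrow0$ for every $\sigma\in S^m$.
4. **For** each $B=X_1\times\dots\times X_k\in\mathcal B$:
   - Choose $t^*\in B$ and compute its zero pattern $Z$.
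   - By Lemma 7, approximate $F_Z$ to error $2^{-L}/(C_1n)$ on $\prod_{T\notin Z}[V_T(t^*)/\Lambda,\ \Lambda V_T(t^*)]$.
   - Substitute the polynomials $V_T$ to obtain a polynomial $Q_B$ in the squared distances.
   - For all $\sigma\in X_1\times\dots\times X_m$, add $\epsilon_B\sum_{x\in X_k}Q_B(\sigma,x)$ to $\hat\Phi(\sigma)$. Compute these sums exactly by $m$-wise products.
5. **Return** $\hat\Phi$.

#### 3.4.4 Computational Complexity

Put $\mu=\mu_m+\eta/2$, and fix an algorithm for $m$-wise products of $z\times z$ matrices with running time $z^\mu b^{O(1)}$. Repeating each call $O(\log(nL))$ times and taking the majority makes all calls correct with probability $1-O(1/n)$.

Step 1 requires $\lceil d/n\rceil$ ordinary products of $n\times n$ matrices. Since $2\le\mu_2\le\mu_m$, it is within the bound of Theorem 3. Step 2 takes time $(nd+n^m)L^{O(1)}$.

In step 4, we apply Lemma 7 with ratio $\Lambda^2$ and $b=O(L)$. The number of variables is fixed. The time to construct $Q_B$, its number of monomials, and the bit lengths of its coefficients and terms are therefore all $(\Lambda L)^{O(1)}$. This exponent does not depend on $\gamma$.

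Each monomial of $Q_B$ has the form
$$g(\sigma)\,|x|^{2e_0}\prod_{i=1}^m|\sigma_i-x|^{2e_i}.$$
Absorb $|x|^{2e_0}$ into the first factor of the product. Summing over $x$ is then an $m$-wise product, followed by multiplication by $g(\sigma)$.

Let $z=\min_i|X_i|$. Cut each side into at most $2|X_i|/z$ pieces of size at most $z$, padding the matrices with zeros. Up to a factor $(\Lambda L)^{O(1)}$, the cost for $B$ is
$$\frac{2^k\prod_i|X_i|}{z^k}\,z^\mu=2^k\,\frac{\prod_i|X_i|}{z}\,z^{\mu-m}\le2^k\,w(B)\,n^{\mu-m}.$$
This includes forming the matrices and updating the output, since $\mu\ge m\ge2$.

By Theorem 9, step 4 takes total time $n^\mu\Lambda^{c}L^{O(1)}$, where $c$ is independent of $\gamma$. Choosing $\gamma$ with $2c\gamma\le\eta/2$ gives the time bound of Theorem 3.

## 4. ERROR ANALYSIS

Assume that the conclusion of Lemma 6 holds and that all products are correct. This has probability $1-O(1/n)$.

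**Face volumes.** By the Cauchy–Binet formula, $V_T(\hat Gt)$ is a sum of squares of minors of $M(t)$. If $0\notin T$, these are the minors on the rows $T$ that use the first column. If $0\in T$, they are the minors on the rows $T\setminus\{0\}$ that avoid it. Hence $V_T(\hat Gt)$ is $K^2$-stable on every box. By Lemma 6, the original quantity $V_T(t)$ is $\Lambda$-stable on every box.

It follows that every $t\in B$ has the same zero pattern as $t^*$, and that its nonzero values $V_T(t)$ lie in the intervals used in step 4. Thus
$$|Q_B(t)-f(t)|\le\frac{2^{-L}}{C_1n}\qquad(t\in B).$$

**Sums.** The signs at each tuple add up to $1$, and the polynomials are summed exactly. For every $\sigma$,
$$|\hat\Phi(\sigma)-\Phi(\sigma)|=\Big|\sum_{x\in S}\ \sum_{B\ni(\sigma,x)}\epsilon_B\big(Q_B(\sigma,x)-f(\sigma,x)\big)\Big|\le2^{-L}.$$
This completes the proof of Theorem 3. ∎

## 5. APPLICATIONS AND OPTIMALITY

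For Corollary 4, it suffices to show that the kernels are admissible. Each statistic is an entry of $\Phi$, a normalized sum of entries, or a variance obtained from two bounded moments. Replacing $L$ by $kL+O(1)$ absorbs the resulting accumulation of error.

### 5.1 Distances and Volumes

The zero pattern identifies the affinely independent subsets of a tuple. For each pattern, choose a maximal $T\subseteq\{1,\dots,m\}$ with $V_T\ne0$. Then
$$\operatorname{dist}(t_k,\operatorname{aff}\sigma)^q=(V_{T\cup\{k\}}/V_T)^{q/2},$$
which is either zero on that pattern or tame. For linear spans, choose a maximal such $T\subseteq\{0,\dots,m\}$ containing $0$. This proves (b).

The kernels for (c) and (d) are $V_{\{1,\dots,k\}}^{1/2}/m!$ and $V_{\{0,\dots,k\}}^{1/2}$, which are also admissible.

### 5.2 Solid Angles

We show that $\Omega$, and hence $\Omega^2$, is an admissible kernel of $(p,a_1,\dots,a_m)$. Tuples with repeated entries are recognized by their zero pattern and given the value $0$. For three distinct collinear points, the angle is
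$$\frac\pi2\left(1-\frac{\langle a_1-p,a_2-p\rangle}{|a_1-p|\,|a_2-p|}\right),$$
which is tame in the squared distances. All other degenerate cases have value $0$.

Suppose now that the vectors $a_i-p$ are independent. We use the classical dissection into orthoschemes, which goes back to Schläfli. For nonempty $T\subseteq[m]$, let $\Delta_T=\operatorname{conv}\{a_i:i\in T\}$, and let $o_T$ be the projection of $p$ onto its affine hull. Indexing faces by their vertices, we have
$$\delta_T:=|p-o_T|^2=V_{T\cup\{p\}}/V_T.$$
Radial projection onto the unit sphere gives
$$\Omega=\sqrt{\delta_{[m]}}\int_{\Delta_{[m]}}|y-p|^{-m}\,dy.$$

Let $g_{T,i}$ be the signed distance from $o_T$ to $\operatorname{aff}\Delta_{T\setminus\{i\}}$, positive on the side of $a_i$. It equals the $i$-th barycentric coordinate of $o_T$ times $(V_T/V_{T\setminus\{i\}})^{1/2}$. By Cramer's rule, that coordinate is a polynomial in the squared distances divided by $V_T$. So $g_{T,i}$ is tame.

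Almost everywhere on $\operatorname{aff}\Delta_T$,
$$\mathbf 1_{\Delta_T}=\sum_{i\in T}\operatorname{sign}(g_{T,i})\,\mathbf 1_{\operatorname{conv}(o_T,\Delta_{T\setminus\{i\}})}.$$
Indeed, a generic ray from $o_T$ through the simplex leaves it by a facet of positive sign. Unless it starts in the simplex, it enters by a facet of negative sign.

Iterating gives one signed simplex for each chain $[m]=T_0\supset T_1\supset\dots\supset T_{m-1}$ with $|T_j|=m-j$. Write $o_j=o_{T_j}$ and $\delta_j=\delta_{T_j}$, and let $g_j$ be the signed distance at step $j$. The vectors $o_j-o_{j-1}$ are mutually orthogonal, with squared lengths $g_j^2=\delta_j-\delta_{j-1}$. Parametrize the simplex by $y=o_0+\sum_ju_j(o_j-o_{j-1})$, where $1\ge u_1\ge\dots\ge u_{m-1}\ge0$. With $u_0=1$ and $u_m=0$, we obtain
$$\Omega=\sum_{\text{chains}}\sqrt{\delta_0}\,g_1\cdots g_{m-1}\,J(\delta),\qquad J(\delta)=\int\Big(\sum_{j=0}^{m-1}(u_j^2-u_{j+1}^2)\,\delta_j\Big)^{-m/2}du.$$

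It remains to check that $J$ is tame. The inner sum is a convex combination of the $\delta_j$. Hence $J$ is holomorphic where all $\operatorname{Re}\delta_j>0$, and $|J|\le(\min_j\operatorname{Re}\delta_j)^{-m/2}$ there.

To evaluate $J$ to $b$ bits, substitute $u_j=s_1\cdots s_j$ with $s\in[0,1]^{m-1}$, and set $s_m=0$. The Jacobian is a monomial, and
$$u_j^2-u_{j+1}^2=(s_1\cdots s_j)^2(1-s_{j+1})(1+s_{j+1}).$$
The integrand is therefore tame in the variables $\delta_j$, $s_j$ and $1-s_j$, treated as independent. It is at most $2^{O(b)}$ on the cube, so we may discard a boundary layer of width $2^{-O(b)}$. Cut the remainder into $O(b)^{m-1}$ dyadic cells on which each $s_j$ and $1-s_j$ varies by a factor of at most $2$. On each cell, apply Lemma 7 and integrate the polynomial exactly. This takes time $b^{O(1)}$ and completes the proof of Corollary 4. ∎

### 5.3 Optimality

We prove Theorem 5. Let $A_1,\dots,A_m$ be $n\times n$ matrices with $b$-bit entries, where $n\ge2$ and $b\ge\log_2n$. Use one coordinate for each pair $(i,a)\in[m]\times[n]$, and two further coordinates. Let $R=2^{c_0b}$ for a large constant $c_0$.

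For each $\xi\in\{\pm1\}^m$, form a set $S_\xi$ consisting of the unit vectors $e_{i,a}$ and $n$ points $x_1,\dots,x_n$. The $(i,a)$ coordinate of $x_c$ is $\xi_iA_i[a,c]$, and its last two coordinates are $R$ and $c$. This gives $(m+1)n$ distinct points in dimension $mn+2\le(m+1)n$.

Consider $\sigma=(e_{1,a_1},\dots,e_{m,a_m})$. Its affine hull consists of the vectors supported on these $m$ coordinates whose entries add up to $1$. With $W=\sum_i\xi_iA_i[a_i,c]$, we have
$$\operatorname{dist}(x_c,\operatorname{aff}\sigma)^2=R^2+E+(1-W)^2/m,$$
where $0\le E\le2^{O(b)}$ does not depend on $\xi$ or $R$. The binomial series gives
$$\operatorname{dist}(x_c,\operatorname{aff}\sigma)=\sum_{j\ge0}\binom{1/2}{j}R^{1-2j}\Big(E+\frac{(1-W)^2}{m}\Big)^j.$$

Multiply by $\prod_i\xi_i$ and average over $\xi$. This annihilates every polynomial in $\xi$ of degree below $m$, including the contributions of the unit vectors to the distance sum. It annihilates $W^{m+1}$ by parity, and it sends $W^m$ to $m!\prod_iA_i[a_i,c]$.

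The first term that can survive thus has $j=\lceil m/2\rceil$. Writing $\Phi_\xi$ for the distance sums of $S_\xi$, we get
$$2^{-m}\sum_\xi\Big(\prod_i\xi_i\Big)\Phi_\xi(\sigma)=\Gamma R^{1-2j}\Big(\sum_c\prod_iA_i[a_i,c]\pm2^{O(b)}R^{-2}\Big),$$
where
$$\Gamma=(-1)^m\,m!\,m^{-j}\binom{1/2}{j}\binom{2j}{m}\ne0.$$
Choose $c_0$ large, and then let $L$ be a sufficiently large multiple of $b$. Dividing by $\Gamma R^{1-2j}$ and rounding recovers each entry of the $m$-wise product exactly.

The reduction makes $2^m$ calls, each amplified by taking medians of a constant number of runs. Its other work is $n^mb^{O(1)}$, and $\tau\ge m$ because of the output size. Hence $\mu_m\le\tau$. ∎

## 6. CONCLUSION

For every admissible kernel of fixed order, high-precision summation over one vertex reduces to $m$-wise matrix products with an arbitrarily small loss in the exponent. This covers angles of every order, simplex volumes and distances to flats. For $d\le n$, the exponent is optimal for tables of distance sums, and it matches the number of outputs for kernels of nine or more points.

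The result is asymptotic. Its constants and the exponent of $L$ are very large, and we report no experiments. The best exponent for aggregated statistics such as $VOA_m$ remains open.
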